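\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\lmax}{\lambda_{\rm max}}

\begin{document}

\title{Optimal largest Schmidt eigenvalue for subspaces of a bipartite quantum system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The largest Schmidt eigenvalue of a random pure state in $\C^N\otimes\C^N$ is close to $4/N$. We study how far it can be lowered for all the states of a large subspace at once. For every $\epsilon>0$ and all large $N$, we construct a subspace of dimension at least $N^{\alpha}$, with a small exponent $\alpha(\epsilon)>0$, in which every state has $\lmax\le(2+\epsilon)/N$. The constant $2$ is a critical point: the largest dimension compatible with $\lmax\le t/N$ stays bounded for $t<2$ and is of order $\ln N$ at $t=2$. The construction extends to $\C^N\otimes\C^M$, with $1/N+1/M$ in place of $2/N$. For $k\to\infty$ with $k=N^{o(1)}$, this gives the best minimal Renyi entropy of a $k$-dimensional subspace for every order $q\ge2$, and the maximal geometric entanglement in $\C^k\otimes\C^N\otimes\C^M$, both up to $o(1)$. The method couples fermions to Gaussian random matrices through truncated oscillator operators.
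\end{abstract}

\section{Introduction}

A random pure state of two systems of dimension $N$ misses maximal entanglement by a finite amount \cite{Lubkin,Page}. Nadal, Majumdar and Vergassola \cite{NMV} computed the distribution of this deficit for the Renyi entropies of order $q\ge1$. In the limit $q\to\infty$ their result concerns the largest eigenvalue $\lmax$ of the reduced density matrix. Its typical value is $4/N$, and a value $t/N$ with $1<t<4$ has a probability that is exponentially small in $N^2$. Individual states with $t<4$ are of course easy to write down. It is much less clear whether such atypical states can fill a large linear subspace.

Subspaces that contain only highly entangled states are a basic tool of quantum information theory. They give mixed states with a large entanglement of formation and channels with a large minimal output entropy \cite{HLW,HW}. The optimization over all subspaces of a given dimension is considered in \cite{FK}. The standard examples are random subspaces \cite{HLW,CN}. By Dvoretzky's theorem, they achieve $\lmax\le t/N$ in a dimension proportional to $N$ for every $t>4$ (see \cite{ASW}). They cannot go below $4$, because a random subspace contains a random state. Structured subspaces have also been studied, mostly in connection with additivity problems \cite{BC,DL,SG}.

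At the other end, a subspace of maximally entangled states of $\C^N\otimes\C^N$ has dimension one \cite{GW}. An elementary computation of the purity excludes $t<2$ in unbounded dimension. Fermionic creation operators reach $t=2$ \cite{HI,NR}, but the subspace that they span has a dimension of order $\ln N$ only. We know of no earlier construction that approaches the constant $2$ beyond logarithmic dimension.

Our purpose is to show that every $t>2$ can be reached in polynomial dimension. The typical value of \cite{NMV} can thus be improved by a factor arbitrarily close to two throughout such a subspace, and by no larger factor. We also prove that at $t=2$ itself the logarithmic dimension is optimal. The exponent that we obtain is very small when $t$ is close to $2$, and we do not determine the best exponent.

The construction is a Gaussian random matrix model whose coefficients involve fermions and harmonic oscillators. The oscillators provide operators that commute with each other's adjoints without commuting among themselves. The first property preserves the cancellations that make fermions optimal. The second removes the rare large eigenvalues that would otherwise dominate $\lmax$.

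The paper is organized as follows. Section \ref{sec:setting} fixes the notation and recalls the purity bound and the fermionic example. Section \ref{sec:main} states the main results and gives the construction. Section \ref{sec:critical} treats the critical point $t=2$. In section \ref{sec:renyi} we draw the consequences for Renyi entropies and for tripartite states.

\section{Subspaces of bipartite states}
\label{sec:setting}

This section contains definitions and two standard facts, which serve as benchmarks for the rest of the paper.

\subsection{Notation}

We identify a vector of $\C^N\otimes\C^M$, $N\le M$, with its $N\times M$ matrix of coefficients $X$. The operator norm is written $\|X\|$ and the Hilbert--Schmidt norm $\|X\|_2$. The Schmidt eigenvalues $\lambda_i$ are the eigenvalues of $XX^\dagger/\|X\|_2^2$, so that
\[
\lmax=\frac{\|X\|^2}{\|X\|_2^2},\qquad
S_q=\frac{1}{1-q}\ln\sum_i\lambda_i^q,\qquad S_\infty=-\ln\lmax .
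\]
These quantities do not change if $X$ is transposed or padded with zeros. All subspaces are complex. We set
\[
\lambda_*=\frac1N+\frac1M .
\]
For $M=N$, let $K(N,t)$ be the largest dimension of a subspace whose states all satisfy $\lmax\le t/N$. A Ginibre matrix of size $D$ has independent, circularly symmetric complex Gaussian entries of variance $1/D$.

\subsection{Lower bound from the purity}

If $g$ is uniform on the unit sphere of $\C^k$, then
\begin{equation}\label{eq:wick}
\E\,[g_{i_1}\cdots g_{i_p}\bar g_{j_1}\cdots\bar g_{j_p}]
=\frac{1}{k(k+1)\cdots(k+p-1)}\sum_{\pi}\prod_{l=1}^p\delta_{i_lj_{\pi(l)}},
\end{equation}
where $\pi$ runs over the permutations of $p$ objects. Let $X=\sum_ig_iA_i$ with $\sum_i\|A_i\|_2^2=k$. The matrices $a=\E XX^\dagger$ and $b=\E X^\dagger X$ have unit trace, and Eq.~\eqref{eq:wick} gives
\begin{equation}\label{eq:purity}
\E\,\Tr(XX^\dagger)^2=\frac{k}{k+1}\left(\Tr\,a^2+\Tr\,b^2\right)\ge\frac{k}{k+1}\,\lambda_* .
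\end{equation}
Taking for the $A_i$ an orthonormal basis, we see that every $k$-dimensional subspace contains a state with
\begin{equation}\label{eq:lower}
\lmax\ \ge\ \sum_i\lambda_i^2\ \ge\ \frac{k}{k+1}\,\lambda_* .
\end{equation}

\subsection{Fermionic subspaces}
\label{subsec:fermions}

Let $f_1^\dagger,\dots,f_k^\dagger$ be fermionic creation operators, with $k=2\nu+1$. View them as maps from the $\nu$-particle sector to the $(\nu+1)$-particle sector, both of dimension $N'=\binom k\nu$. For a unit vector $g$, the operator $\sum_ig_if_i^\dagger$ is a partial isometry of rank $\binom{k-1}{\nu}$. Hence
\[
\lmax=\frac{2k}{(k+1)N'}
\]
on the whole span, and Eq.~\eqref{eq:lower} is saturated. This example is well known in operator space theory \cite{HI,NR}. If $N\ge(k+1)2^k$, we can tensor it with the identity of size $\lfloor N/N'\rfloor$ and pad with zeros, and we get $\lmax\le2/N$. Therefore $K(N,2)\ge(1-o(1))\log_2N$.

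\section{Subspaces of polynomial dimension}
\label{sec:main}

We first state the results and describe the idea of the construction. The details occupy subsections \ref{subsec:osc}--\ref{subsec:third}.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there are $\alpha>0$ and $N_0$ with the following property. For all $M\ge N\ge N_0$, there is a subspace of $\C^N\otimes\C^M$ of dimension at least $N^\alpha$ in which every state satisfies
\[
\lmax\le(1+\epsilon)\left(\frac1N+\frac1M\right).
\]
\end{theorem}

For a random state, $\lmax$ is close to the Marchenko--Pastur edge $(N^{-1/2}+M^{-1/2})^2$. The theorem removes the cross term $2/\sqrt{NM}$, and Eq.~\eqref{eq:lower} shows that the other two terms must remain.

\begin{theorem}\label{thm:critical}
There is an absolute constant $c>0$ with the following property. If $\epsilon\ge0$ and every state of a $k$-dimensional subspace of $\C^N\otimes\C^N$ has $\lmax\le(2+\epsilon)/N$, then
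\[
\epsilon+\frac1k\ \ge\ \frac{c}{\ln(2N)} .
\]
\end{theorem}

Together with section \ref{sec:setting}, the two theorems give three regimes for fixed $t$ and large $N$:
\begin{equation}\label{eq:regimes}
\begin{cases}
K(N,t)\le t/(2-t)&\text{for }1\le t<2,\\[2pt]
K(N,t)=\Theta(\ln N)&\text{for }t=2,\\[2pt]
K(N,t)\ge N^{\alpha(t)}&\text{for }t>2.
\end{cases}
\end{equation}
Close to the typical value, a simpler model gives an explicit exponent.

\begin{proposition}\label{prop:third}
There are $t_0<4$ and $c>0$ such that $K(N,t_0)\ge cN^{1/3}$ for all large $N$.
\end{proposition}

The starting point for Theorem \ref{thm:main} is an identity familiar from supersymmetric quantum mechanics. Take $m$ fermionic modes and operators $Y_j$ such that $[Y_i,Y_j^\dagger]=0$ for $i\ne j$. Then $\tilde X=m^{-1/2}\sum_jf_j^\dagger\otimes Y_j$ satisfies
\begin{equation}\label{eq:susy}
\tilde X^\dagger\tilde X+\tilde X\tilde X^\dagger
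=\frac1m\sum_{j=1}^m\left(f_jf_j^\dagger\otimes Y_j^\dagger Y_j+f_j^\dagger f_j\otimes Y_jY_j^\dagger\right).
\end{equation}
We want the largest eigenvalue of this average to be close to its mean eigenvalue. Ginibre matrices acting on different tensor factors do not achieve this: the $Y_j^\dagger Y_j$ then commute, and they can all be large at the same time. We shall multiply the Ginibre matrices by coefficients that keep Eq.~\eqref{eq:susy} exact but forbid such a coincidence.

\subsection{Oscillator operators}
\label{subsec:osc}

By Fuglede's theorem \cite{Fuglede}, bounded operators with $[B_w,B_{w'}^\dagger]=0$ for all $w,w'$ commute with each other. We therefore use unbounded operators, and we truncate them only after Eq.~\eqref{eq:susy} has been applied.

\begin{lemma}\label{lem:osc}
For every $\delta>0$ there are operators $B_1,\dots,B_s$ on an inner product space $\mathcal H$, with adjoints defined on $\mathcal H$, and a nonzero orthogonal projection $P$ of finite rank, such that:
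\begin{itemize}
\item[(a)] $[B_w,B_{w'}^\dagger]=0$ for all $w,w'$;
\item[(b)] $\sum_w\|B_wP\xi\|^2\le\|\xi\|^2$ for all $\xi$;
\item[(c)] $\sum_w\|PB_wP\|_2^2\ge(1-\delta)\,\Tr P$;
\item[(d)] $\|\sum_wv_wB_wP\|\le\delta$ for every unit vector $v\in\C^s$.
\end{itemize}
By (a), the bounds (b) and (d) also hold with $B_w^\dagger$ in place of $B_w$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the space of states of $r$ bosonic modes $b_1,\dots,b_r$ with finitely many quanta, where $r$ is even. Let $\hat n$ be the number operator. Fix a real antisymmetric orthogonal $r\times r$ matrix $\Omega$ and put
\[
Z_l=b_l+\sum_{l'}\Omega_{ll'}b_{l'}^\dagger .
\]
The canonical commutation relations give
\begin{equation}\label{eq:Z}
[Z_l,Z_{l'}^\dagger]=0,\qquad[Z_l,Z_{l'}]=-2\Omega_{ll'},\qquad\sum_lZ_l^\dagger Z_l=2\hat n+r .
\end{equation}
Take a positive integer $u$ and set
\[
d=\lfloor u^{3/2}\rfloor,\qquad n=ur,\qquad R=2(n+d)+r .
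\]
Let $P$ project on $\hat n\le n$. For each of the $s=r^d$ words $w=(l_1,\dots,l_d)$, define $Z_w=Z_{l_1}\cdots Z_{l_d}$ and $B_w=R^{-d/2}Z_w$. We shall send $r\to\infty$ first and $u\to\infty$ afterwards.

Property (a) follows from Eq.~\eqref{eq:Z}. The same equation gives
\begin{equation}\label{eq:col}
\sum_l\|Z_l\xi\|^2=\sum_l\|Z_l^\dagger\xi\|^2\le R\,\|\xi\|^2
\end{equation}
whenever $\xi$ has at most $n+d$ quanta. Iterating it yields (b).

\medskip\noindent\textbf{Loss due to the truncation.}
Let $P_j$ project on $\hat n=j$, let $\pi_j=P_j/\Tr P_j$, and write $\mathcal T(\rho)=\sum_lZ_l\rho Z_l^\dagger$. In $\mathcal T(\pi_j)$ the mixed terms contain $\sum\Omega_{ll'}b_lb_{l'}=0$ or its adjoint. The other terms give
\[
\mathcal T(\pi_j)=j\,\pi_{j-1}+(j+r)\,\pi_{j+1}.
\]
The quantity to be estimated is
\[
\mu=\frac{\sum_w\|PB_wP\|_2^2}{\Tr P}=\Tr\left[P\,(\mathcal T/R)^d\Big(\frac{P}{\Tr P}\Big)\right].
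\]
Let $r\to\infty$. Since $\Tr P_j=\binom{j+r-1}{j}$ and $\Tr P=\binom{n+r}{n}$, the initial weight of level $n-i$ tends to $\frac1{u+1}(\frac u{u+1})^i$ for each fixed $i\ge0$. At a bounded distance from level $n$, the map $\mathcal T/R$ tends to a random walk that goes up with probability $\frac{u+1}{2u+1}$ and down with probability $\frac{u}{2u+1}$. Call $W$ its displacement after $d$ steps. The walk ends above $n$ only if $i<W$, and each value of $i$ has weight at most $1/(u+1)$. Hence
\[
\liminf_{r\to\infty}\mu\ \ge\ 1-\frac{\E|W|}{u+1}\ \ge\ 1-\frac{1}{u+1}\Big(\sqrt d+\frac{d}{2u+1}\Big).
\]
The right side tends to $1$ as $u\to\infty$, which gives (c).

\medskip\noindent\textbf{Norm of a linear combination.}
For a tensor $v$ of any order, write $Z(v)=\sum_wv_wZ_w$. Let $v$ be a unit vector of $(\C^r)^{\otimes d}$. We show that only $o(r)$ modes matter for $Z(v)$, in the spirit of the localization arguments for Bose gases in \cite{LNR}.

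Consider the $d$ reduced density matrices of $v$ on a single factor. Let $E\subset\C^r$ be spanned by their eigenvectors $x$ with eigenvalue above $r^{-1/2}$, together with the vectors $\Omega\bar x$. Then $\dim E\le2d\sqrt r$, and the projection $\Pi$ on $E$ satisfies $\Omega\Pi=\bar\Pi\Omega$. In particular $\bar\Pi\Omega$ is antisymmetric. If $e$ runs over an orthonormal basis of $E$, the terms of type $bb$ and $b^\dagger b^\dagger$ therefore cancel in the following sum:
\[
\sum_eZ(e)^\dagger Z(e)=\sum_{l,l'}\left(\bar\Pi_{ll'}\,b_l^\dagger b_{l'}+(\Omega^T\bar\Pi\Omega)_{ll'}\,b_lb_{l'}^\dagger\right)\le2\hat n+\dim E .
\]
Expanding $\Pi^{\otimes d}v$ in this basis and using the Cauchy--Schwarz inequality, we get
\[
\|Z(\Pi^{\otimes d}v)P\|\le\left(2(n+d)+2d\sqrt r\right)^{d/2}.
\]

The remainder $v-\Pi^{\otimes d}v$ is the sum of the $d$ tensors
\[
v^{(i)}=\left(\Pi^{\otimes(i-1)}\otimes(1-\Pi)\otimes1^{\otimes(d-i)}\right)v .
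\]
Regard $v^{(i)}$ as a matrix, with the $i$-th letter $l$ as row index and the word $w'$ of the other letters as column index. By the definition of $E$, this matrix has operator norm at most $r^{-1/4}$. In $Z(v^{(i)})$, move the $i$-th factor to the far left. For unit vectors $\xi$ and $\zeta$ with at most $n$ and $n+d$ quanta respectively, Eq.~\eqref{eq:col} bounds the reordered term:
\[
\Big|\sum_{l,w'}v^{(i)}_{l,w'}\langle Z_l^\dagger\zeta,Z_{w'}\xi\rangle\Big|\le r^{-1/4}R^{d/2}.
\]
The reordering produces fewer than $d$ commutator terms. Each has the form $Z(v')$, where $v'$ is a contraction of $v^{(i)}$ with $\pm2\Omega$. Thus $v'$ has order $d-2$ and norm at most $2\sqrt r$, and $\|Z(v')P\|\le2\sqrt r\,R^{d/2-1}$. Altogether,
\[
\frac{\|Z(v)P\|}{R^{d/2}}\le\left(\frac{2(n+d)+2d\sqrt r}{R}\right)^{d/2}+\frac{d}{r^{1/4}}+\frac{2d^2\sqrt r}{R}.
\]
The right side does not depend on $v$. It tends to $(\frac{2u}{2u+1})^{d/2}$ as $r\to\infty$, and this tends to $0$ as $u\to\infty$. This gives (d).
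\end{proof}

The loss in (c) is of order $\sqrt d/u$, whereas the gain in (d) is exponential in $d/u$. This is why we chose $u\ll d\ll u^2$.

\subsection{Norm of a Gaussian column}

Property (d) concerns a coefficient vector that is not entangled with the oscillators. It extends to entangled coefficients through a standard monogamy estimate (see \cite{CKMR,Harrow}), whose proof we recall.

\begin{lemma}\label{lem:mono}
Let $h\ge0$ act on $\C^s\otimes\mathcal K$, with $\mathcal K$ of finite dimension. Suppose that $\langle v|h|v\rangle\le\kappa$ on $\mathcal K$ for all unit vectors $v\in\C^s$. On $(\C^s)^{\otimes m}\otimes\mathcal K$, let $h_j$ be $h$ acting on the $j$-th factor and on $\mathcal K$. Then $\sum_jh_j\le(m+s^2)\kappa$.
\end{lemma}

\begin{proof}
The largest eigenvalue of $\sum_jh_j$ is its expectation in some density matrix $\rho$ that is invariant under permutations of the $m$ factors. The purification $\sqrt\rho$ lies in $\mathrm{Sym}^m(\C^s\otimes\C^s)\otimes\mathcal K\otimes\mathcal K$. Extend $h$ by the identity on the purifying factors. Let $x$ be uniform on the unit sphere of $\C^s\otimes\C^s$, and let $d_m$ be the dimension of the symmetric subspace. On that subspace, Eq.~\eqref{eq:wick} gives $d_m\,\E\,|x\rangle\langle x|^{\otimes m}=1$ and
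\[
(m+s^2)\,d_m\,\E\left[|x\rangle\langle x|^{\otimes m}\otimes\langle x|h|x\rangle\right]=\sum_jh_j+\Tr_{\C^s\otimes\C^s}\,h\ \ge\ \sum_jh_j .
\]
Finally, $\langle x|h|x\rangle$ is an average of operators $\langle v|h|v\rangle$, so it is at most $\kappa$.
\end{proof}

We now fix $0<\delta\le1/10$, take $B_w$ and $P$ from Lemma \ref{lem:osc}, and set $m=s^2$. Let $G_{jw}$, for $1\le j\le m$ and $1\le w\le s$, be independent Ginibre matrices of size $D$. We let $G_{jw}$ act on the $j$-th factor (``site'') of $(\C^D)^{\otimes m}$ and define
\[
Y_j=\sum_wG_{jw}\otimes B_w .
\]
By (a), $[Y_i,Y_j^\dagger]=0$ for $i\ne j$. From now on only $D$ tends to infinity.

\begin{lemma}\label{lem:column}
For $I\subset\{1,\dots,m\}$, let $T_I$ be the block column whose $j$-th entry is $Y_j^\dagger P/\sqrt m$ if $j\in I$ and $Y_jP/\sqrt m$ otherwise. There is $c=c(\delta)>0$ such that, for large $D$,
\[
\mathrm{Prob}\left(\max_I\|T_I\|>1+3\delta\right)\le e^{-cD}.
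\]
\end{lemma}

\begin{proof}
There are only $2^m$ sets $I$, so we may fix one. The adjoint of a Ginibre matrix is a Ginibre matrix. Hence the $j$-th entry of $T=T_I$ can be written
\[
\frac1{\sqrt{mD}}\sum_{w,x,y}g_{jwxy}\,|x\rangle\langle y|_j\otimes C_{jw},
\]
with independent standard complex Gaussians $g_{jwxy}$. Here $C_{jw}=B_w^\dagger P$ if $j\in I$ and $C_{jw}=B_wP$ otherwise. These are finite matrices with domain $P\mathcal H$. The operators
\[
h^{(j)}=\sum_{w,w'}|w\rangle\langle w'|\otimes C_{jw}^\dagger C_{jw'}
\]
are positive, and $\langle v|h^{(j)}|v\rangle\le\delta^2$ by (d). Let them act on separate copies of $\C^s$ and on the same space $P\mathcal H$. Lemma \ref{lem:mono}, applied to $I$ and to its complement, gives
\begin{equation}\label{eq:sumh}
\sum_jh^{(j)}\le(m+2s^2)\delta^2=3m\delta^2 .
\end{equation}

We compute moments in a bosonic Fock space. Replace each Gaussian $g$ by $\beta+\gamma^\dagger$, where $\beta$ and $\gamma$ annihilate two new modes carrying the same indices. These operators commute with each other and with their adjoints, and their vacuum moments are those of the Gaussians. The matrix $T$ becomes $\hat T=T_-+T_+$, where $T_-$ contains the $\beta$'s and $T_+$ contains the $\gamma^\dagger$'s. In the vacuum expectation of $(\hat T^\dagger\hat T)^p$, only states with at most $p$ of the new quanta contribute. If $Q$ projects on these states, then
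\begin{equation}\label{eq:moment}
\E\,\Tr(T^\dagger T)^p\le D^m\,\Tr P\,\left(\|T_-Q\|+\|T_+Q\|\right)^{2p}.
\end{equation}
We describe each quantum by its indices $(j,w,x,y)$, and we view each sector of the Fock space as a subspace of a tensor product of one-particle spaces.

\medskip\noindent\textbf{Creation part.}
Normal ordering gives
\[
T_+^\dagger T_+=\frac1m\sum_{j,w}C_{jw}^\dagger C_{jw}
+\frac1{mD}\sum\gamma^\dagger_{jw'xy'}\gamma_{jwxy}\,|y\rangle\langle y'|_j\otimes C_{jw}^\dagger C_{jw'} .
\]
The first term is at most $1$ by (b). The second is a sum over the $\gamma$ quanta. A quantum with index $j$ contributes $1/(mD)$ times the swap of its index $y$ with site $j$, times $\sum_{w,w'}|w'\rangle\langle w|\otimes C_{jw}^\dagger C_{jw'}$. The last operator has norm at most $s^2=m$. Hence $\|T_+Q\|^2\le1+p/D$.

\medskip\noindent\textbf{Annihilation part.}
On a sector with $p_j$ quanta of type $\beta$ and index $j$,
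\begin{align*}
T_-^\dagger T_-&=\frac1{mD}\sum\beta^\dagger_{jwxy}\beta_{jw'xy'}\,|y\rangle\langle y'|_j\otimes C_{jw}^\dagger C_{jw'}\\
&=\frac1m\sum_j\sum_{i=1}^{p_j}\Phi_{ji}\otimes h_{ji}.
\end{align*}
Here $\Phi_{ji}$ projects on the maximally entangled state of site $j$ and the index $y$ of the $i$-th quantum. The operator $h_{ji}$ is $h^{(j)}$ acting on the index $w$ of that quantum and on $P\mathcal H$.

For $i\ne i'$ we have $\|\Phi_{ji}\Phi_{ji'}\|=1/D$, so that $\sum_i\Phi_{ji}\le1+p/D$. Put
\[
F_{ji}=\frac{\Phi_{ji}}{1+p/D},\qquad F_{j0}=1-\sum_{i\ge1}F_{ji}\ge0,\qquad h_{j0}=0 .
\]
For different $j$, the operators $F_{ji}$ act on different tensor factors, and none of these factors is touched by the $h$'s. Therefore
\[
T_-^\dagger T_-=\frac{1+p/D}{m}\sum_{i_1,\dots,i_m}F_{1i_1}\otimes\cdots\otimes F_{mi_m}\otimes\sum_jh_{ji_j}\ \le\ 3\delta^2\Big(1+\frac pD\Big),
\]
where we used Eq.~\eqref{eq:sumh} and the positivity of the $h^{(j)}$.

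\medskip
Choose $p=\lfloor\delta D/10\rfloor$. Then
\[
\|T_-Q\|+\|T_+Q\|\le(1+\sqrt3\,\delta)\sqrt{1+p/D}\le1+2\delta .
\]
By Eq.~\eqref{eq:moment} and Markov's inequality, the probability that $\|T\|>1+3\delta$ is at most $D^m\,\Tr P\,(\frac{1+2\delta}{1+3\delta})^{2p}$. This is exponentially small in $D$.
\end{proof}

Norm estimates for Gaussian matrices with matrix coefficients go back to \cite{HT}, and a general theory for matrices acting on tensor factors is given in \cite{CGV}. The direct argument above covers the one case that we need.

\subsection{Construction of the subspace}

The passage from one random matrix to a subspace is the usual net argument.

\begin{lemma}\label{lem:net}
Let $X$ be a matrix with at most $2L$ columns that depends complex-linearly on independent standard complex Gaussians. Let $0<\delta<1$ and $(1-\delta)x_->2\delta x_+>0$. Suppose that the event
\[
\|X\|\le x_+,\qquad\|X\|_2\ge x_-\sqrt L
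\]
fails with probability less than $(\delta/3)^{2k}$. Then there is a $k$-dimensional space of matrices of the same size on which
\[
\lmax\le\frac1L\left(\frac{x_+}{(1-\delta)x_--2\delta x_+}\right)^2 .
\]
\end{lemma}

\begin{proof}
Take independent copies $X_1,\dots,X_k$ and put $X(z)=\sum_iz_iX_i$. For a unit vector $z$, the matrix $X(z)$ has the law of $X$. The unit sphere of $\C^k$ has a $\delta$-net with at most $(3/\delta)^{2k}$ points, so for some realization the event holds at every point of the net. For every unit $z$ we then have $\|X(z)\|\le x_+/(1-\delta)$. Since $\|\cdot\|_2\le\sqrt{2L}\,\|\cdot\|$, we also have
\[
\|X(z)\|_2\ge\sqrt L\Big(x_--\frac{2\delta x_+}{1-\delta}\Big)>0 .
\]
The span of the $X_i$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Form $\tilde X=m^{-1/2}\sum_jf_j^\dagger\otimes Y_j$ with the $Y_j$ of the previous subsection. Let $X$ be the restriction of $P\tilde XP$ that maps the sector with $\nu$ fermions to the sector with $\nu+1$ fermions. We choose
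\[
\nu=\left\lfloor\frac{mN}{N+M}\right\rfloor\le\frac m2,\qquad L=\binom{m-1}{\nu}D^m\,\Tr P,
\]
with $D$ the largest integer such that $L\le1/\lambda_*$. As $1/\lambda_*\ge N/2$, we have, uniformly in $M\ge N$ and for large $N$,
\[
L\ge\frac{1-\delta}{\lambda_*},\qquad D\ge c(\delta)N^{1/m}.
\]
The matrix $X$ has $\frac m{m-\nu}L\le\min(N,2L)$ columns and $\frac m{\nu+1}L\le M$ rows. It therefore defines a vector of $\C^N\otimes\C^M$.

\medskip\noindent\textbf{Operator norm.}
The right side of Eq.~\eqref{eq:susy} is diagonal in the occupation basis of the fermions. When the set of occupied modes is $I$, its compression by $P$ equals $T_I^\dagger T_I$. It follows that $\|X\|\le\|\tilde XP\|\le\max_I\|T_I\|$. By Lemma \ref{lem:column}, $\|X\|\le1+3\delta$ except with probability $e^{-cD}$.

\medskip\noindent\textbf{Hilbert--Schmidt norm.}
On the $\nu$-particle sector, the $f_j^\dagger$ are orthogonal and have squared Hilbert--Schmidt norm $\binom{m-1}{\nu}$. Writing the entries of $G_{jw}$ as $g_{jwxy}/\sqrt D$, we find
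\[
\frac{\|X\|_2^2}{L}=\frac1{mD^2}\sum_{j,x,y}\frac{\|\sum_wg_{jwxy}PB_wP\|_2^2}{\Tr P}.
\]
This is an average of $mD^2$ independent nonnegative variables. Their common law does not depend on $D$, and its mean is at least $1-\delta$ by (c). By Chernoff's bound, $\|X\|_2\ge(1-\delta)\sqrt L$ except with probability $e^{-cD^2}$.

\medskip
Lemma \ref{lem:net} now applies with $x_+=1+3\delta$, $x_-=1-\delta$ and $k=\lfloor c'(\delta)D\rfloor$. It gives $\lmax\le(1+O(\delta))\lambda_*$, with an absolute implied constant. We choose $\delta$ small in terms of $\epsilon$ and take $\alpha=1/(m+1)$.
\end{proof}

\subsection{An explicit exponent below the typical value}
\label{subsec:third}

We use the following consequence of the norm bound of \cite{BBH} and of Lehner's formula \cite{Lehner}. Let $G$ be a Ginibre matrix of size $n$, let $\tau$ be the normalized trace, and fix $w>0$. Uniformly over deterministic matrices $A$ with $\|A\|\le w/2$,
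\begin{equation}\label{eq:lehner}
\E\|A+G\|\le w+\tau\left[w\,(w^2-A^\dagger A)^{-1}\right]+o(1)\qquad(n\to\infty).
\end{equation}
(The trial matrix in Lehner's formula is the resolvent at $w$ of the Hermitian dilation of $A$.)

\begin{proof}[Proof of Proposition \ref{prop:third}]
On $\C^2\otimes(\C^D)^{\otimes3}$, let $X_0=3^{-1/2}\sum_{j=1}^3\sigma_j\otimes G_j$. The $\sigma_j$ are the Pauli matrices, and the $G_j$ are independent Ginibre matrices on the three sites. Put $X=G+\theta X_0$, with $G$ an independent Ginibre matrix of size $2D^3$ and $\theta>0$ small. The operator norms and normalized Schatten norms of $X_0$ and $X$ are $O(D^{-1/2})$-Lipschitz functions of the underlying standard Gaussians. A fixed deviation from their means thus has probability $e^{-cD}$.

By Wick's formula, $\E\,\tau(X_0^\dagger X_0)^p$ equals $1$ for $p=1$ and $2$ for $p=2$. For $p=3$, the five noncrossing pairings contribute $1$ each. In the remaining pairing the three pairs cross each other. Its contribution is $O(D^{-2})$ unless they belong to three different sites. This accounts for $6$ of the $27$ assignments of sites, each with the factor $(\sigma_1\sigma_2\sigma_3)^2=-1$. The first three moments therefore converge in probability to $1$, $2$ and $5-\frac29$. Also, $\|X_0\|\le4$ with probability tending to one.

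Apply Eq.~\eqref{eq:lehner} with $A=\theta X_0$ and $w=(1+2\theta^2)/\sqrt{1+\theta^2}$. If the moments of $X_0^\dagger X_0$ were the Catalan numbers $1,2,5,\dots$, the right side would be $2\sqrt{1+\theta^2}+o(1)$. Expanding in $\theta$, we obtain, with probability tending to one,
\[
\|X\|\le2\sqrt{1+\theta^2}-\tfrac29\theta^6+O(\theta^8)+o(1),\qquad\tau(X^\dagger X)=1+\theta^2+o(1).
\]
For a small fixed $\theta$, there are thus constants $x_+<2x_-$ for which the event of Lemma \ref{lem:net}, with $L=2D^3$, fails with probability at most $e^{-cD}$. We apply the lemma with a small $\delta$ and with $D=\lfloor(N/2)^{1/3}\rfloor$.
\end{proof}

\section{The critical point $t=2$}
\label{sec:critical}

We now prove Theorem \ref{thm:critical}. When the purity bound is almost saturated, the reduced density matrices of the subspace are nearly proportional to projections, and they nearly commute. Many of them can then be measured jointly, which requires a large dimension. Related dimension bounds for approximately commuting or anticommuting observables appear in \cite{OV,CRSV}.

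Set $\eta=\epsilon+1/k$. We may assume that $\eta$ is below a small absolute constant, since otherwise the claim is trivial. All constants in this section are absolute. Write $\tau=\Tr/N$ and $\|A\|_\tau^2=\tau(A^\dagger A)$. Let $X,X_1,X_2,\dots$ be independent and uniform on the sphere $\|X\|_\tau=1$ of the subspace, so that $\|X\|^2\le2+\epsilon$. Put
\[
H=X^\dagger X,\qquad a=\E XX^\dagger,\qquad b=\E H,\qquad U=\mathrm{sign}(H-1),
\]
with $\mathrm{sign}(0)=1$. Define $H_j$ and $U_j$ from $X_j$ in the same way.

\subsection{Approximate commutation}

By Eq.~\eqref{eq:purity}, $\E\,\tau(H^2)=\frac k{k+1}\tau(a^2+b^2)$. The left side is at most $2+\epsilon$. Hence
\[
\|a-1\|_\tau^2+\|b-1\|_\tau^2=O(\eta),\qquad\E\,\tau[H(2+\epsilon-H)]=O(\eta).
\]
For $0\le y\le2+\epsilon$, the distance from $y$ to $\{0,2\}$ is at most $1$ and at most $y(2+\epsilon-y)+\epsilon$. It follows that
\begin{equation}\label{eq:flat}
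\E\|H-1-U\|_\tau^2=O(\eta).
\end{equation}

Next, the six pairings in Eq.~\eqref{eq:wick} give
\[
(2+\epsilon)^2\ge\E\,\tau(H^3)=\frac{k^2}{(k+1)(k+2)}\left[\tau(a^3)+\tau(b^3)+3\zeta+\chi\right],
\]
where
\[
\zeta=\E\,\tau(bX^\dagger aX),\qquad\chi=\E\,\tau(X_1^\dagger X_2X_3^\dagger X_1X_2^\dagger X_3).
\]
We have $\tau(a^3)\ge1$, $\tau(b^3)\ge1$ and
\[
\zeta=1+\|a-1\|_\tau^2+\|b-1\|_\tau^2+\E\,\tau[(b-1)X^\dagger(a-1)X]=1+O(\eta).
\]
Thus $\chi$ is real and $\chi\le-1+O(\eta)$. Consequently,
\[
\E\|X_1X_2^\dagger X_3+X_3X_2^\dagger X_1\|_\tau^2=2\zeta+2\chi=O(\eta).
\]
Using first the adjoint of this relation and then the relation itself, we get, up to errors of mean square $O(\eta)$,
\[
X_1^\dagger X_3X_2^\dagger X_4\approx-X_2^\dagger X_3X_1^\dagger X_4\approx X_2^\dagger X_4X_1^\dagger X_3 .
\]
For a sesquilinear matrix-valued function $F$, Eq.~\eqref{eq:wick} gives
\[
\E\|F(X,X)\|_\tau^2\le\|\E F(X,X)\|_\tau^2+\E\|F(X_1,X_2)\|_\tau^2 .
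\]
We apply this to each argument of the commutator $[H_1,H_2]$:
\[
\E\|[H_1,H_2]\|_\tau^2\le\E\|[b,H_2]\|_\tau^2+\E\|[X_1^\dagger X_3,b]\|_\tau^2+\E\|[X_1^\dagger X_3,X_2^\dagger X_4]\|_\tau^2 .
\]
Each term is $O(\eta)$. With Eq.~\eqref{eq:flat}, we conclude that
\begin{equation}\label{eq:comm}
\E\|[U_1,U_2]\|_\tau^2=O(\eta).
\end{equation}

\subsection{Successive measurements}

Start from the maximally mixed state and measure $U_1,\dots,U_\ell$ in this order. Let $z\in\{\pm1\}^\ell$ be the outcomes and $\rho_z$ the final state. Averaged over its outcome and over $U$, one measurement acts as
\[
\mathcal E(A)=\tfrac12\,\E(A+UAU).
\]
This is an average of orthogonal projections for $\|\cdot\|_\tau$. Hence $0\le\mathcal E\le1$ and $1-\mathcal E^i\le i(1-\mathcal E)$. Before step $j$, the state averaged over outcomes is still maximally mixed. Therefore
\[
\E\,[z_j\Tr(\rho_zU_j)]=\E\,\tau[U\,\mathcal E^{\ell-j}(U)]\ge1-\frac\ell4\,\E\|[U_1,U_2]\|_\tau^2 .
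\]
By Eq.~\eqref{eq:comm}, this is at least $1/2$ for $\ell=\lfloor c_1/\eta\rfloor$ with $c_1$ small. For fixed $X_1,\dots,X_\ell$, the average of $\rho_z$ is also maximally mixed. Replacing $U_j$ by $H_j-b$ thus changes the left side by at most $\E\,\tau|H_j-b-U_j|=O(\sqrt\eta)$. Summing over $j$, we obtain
\begin{equation}\label{eq:large}
\E\max_z\Big\|\sum_{j=1}^\ell z_j(H_j-b)\Big\|\ge\ell\left(\tfrac12-O(\sqrt\eta)\right).
\end{equation}

For fixed $z$, the matrices $z_j(H_j-b)$ are independent, centered, and of norm at most $3$. By the matrix Hoeffding inequality \cite{Tropp}, the expected norm of their sum is $O(\sqrt{\ell\ln(2N)})$. Because $\|\cdot\|\le\sqrt3\,\|\cdot\|_\tau$ on the subspace, this norm is a $6$-Lipschitz function of each $X_j$. Levy's lemma, applied to the martingale increments, shows that it is sub-Gaussian with variance parameter $O(\ell/k)$. Taking the maximum over the $2^\ell$ sign vectors therefore adds $O(\ell/\sqrt k)=O(\ell\sqrt\eta)$ to the expectation.

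Comparison with Eq.~\eqref{eq:large} gives $\ell/4\le O(\sqrt{\ell\ln(2N)})$. Hence $1/\eta=O(\ln(2N))$, which is Theorem \ref{thm:critical}. \qed

\section{Renyi entropies and tripartite states}
\label{sec:renyi}

The construction controls $S_\infty$, while the lower bound \eqref{eq:lower} already applies to $S_2$. Since $S_\infty\le S_q\le S_2$ for $q\ge2$, all these orders are settled together.

\begin{corollary}
Let $M\ge N\to\infty$ and $k\to\infty$, with $\ln k=o(\ln N)$. Uniformly in $2\le q\le\infty$,
\[
\max_{\dim V=k}\ \min_{\psi\in V,\ \|\psi\|=1}S_q(\psi)=\ln\frac{NM}{N+M}+o(1).
\]
One sequence of subspaces attains this value for all these $q$.
\end{corollary}

For $M=N$ the optimal deficit $\ln N-S_q$ is thus $\ln2$, whatever $q\ge2$. The typical deficit found in \cite{NMV} is
\[
\bar z(q)=\frac1{q-1}\ln\left[\frac{4^q\,\Gamma(q+1/2)}{\sqrt\pi\,\Gamma(q+2)}\right],
\]
which increases from $\ln2$ at $q=2$ to $\ln4$ at $q=\infty$. Random subspaces of these dimensions are therefore suboptimal for every $q>2$.

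For a unit vector $\Psi\in\C^k\otimes\C^N\otimes\C^M$, let $\Lambda(\Psi)$ be its largest squared overlap with a product state. The geometric measure of entanglement is $-\ln\Lambda$. The minimum of $\sqrt\Lambda$ is the best rank-one approximation ratio of the tensor space \cite{LNSU}.

\begin{corollary}
Let $M\ge N\to\infty$ and $k\to\infty$, with $\ln k=o(\ln N)$. Then
\[
\min_\Psi\Lambda(\Psi)=\frac{1+o(1)}{k}\left(\frac1N+\frac1M\right).
\]
\end{corollary}

\begin{proof}
Write $\Psi=k^{-1/2}\sum_i|i\rangle\otimes A_i$, so that $k\Lambda=\max_{\|g\|=1}\|\sum_ig_iA_i\|^2$. In the notation of Eq.~\eqref{eq:purity}, we have $\E\,\Tr(XX^\dagger)^2\le k\Lambda\,\E\|X\|_2^2=k\Lambda$. Hence $\Lambda\ge\lambda_*/(k+1)$. For the converse, take $k$ orthonormal matrices $A_i$ in the subspace of Theorem \ref{thm:main}, and let $\epsilon$ tend to zero.
\end{proof}

\section{Conclusion}

We have determined how far the typical value $\lmax\approx4/N$ can be lowered on a whole subspace of $\C^N\otimes\C^N$. The requirement $\lmax\le t/N$ leads to three regimes.

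(i) For $t<2$, the average purity keeps the dimension bounded.

(ii) At $t=2$, the largest dimension is of order $\ln N$, so that fermionic subspaces are optimal up to a constant factor.

(iii) For every $t>2$, the dimension can be a positive power of $N$. For $t$ slightly below $4$ it can be of order $N^{1/3}$.

The critical value $t=2$ does not show up in the statistics of a single random state. It lies strictly between the two transition points $4/3$ and $4$ of \cite{NMV}, where the rate function is analytic. The growth exponent of $K(N,t)$ for $2<t\le4$ remains open, and we do not know whether it must vanish as $t\to2$.

\end{document}
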